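\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{heuristic}[theorem]{Heuristic}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\gr}{Gr\"obner}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\FD}{\tilde{\mathcal{F}}_{\leq D}}
\newcommand{\XD}{\mathcal{X}_{\leq D}}
\newcommand{\CC}{\mathbb{C}}

\title{An Elementary Proof of the Geometric Generality\\ of \gr\ Basis Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data for Transformer-based \gr\ basis computation are produced by applying random row operations to a known basis. Kambe, Maeda and Vaccon proved that, over a Hilbertian field and under an irreducibility heuristic, the resulting systems are Zariski dense among the generating systems of the ideal. Their proof uses the Quillen--Suslin theorem, Suslin's stability theorem, Hilbert's irreducibility theorem and generic flatness. In this paper, we prove their theorem, over every field, by one comparison of degrees. The same comparison shows that the heuristic fails for every positive degree bound. We therefore give a second elementary argument that does not assume it: when the basis has as many elements as there are variables, as it does in the datasets, every generating system of the length considered in the theorem is an output. An example shows that the heuristic cannot simply be deleted when the number of variables is arbitrary.
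\end{abstract}

\section{Introduction}\label{sec:introduction}

A Transformer that is to learn a mathematical task needs many solved instances. When the task is hard, it is often cheaper to choose the answer first and build a question from it, as Lample and Charton \cite{LC19} did for symbolic integration. One then has to ask which questions can arise in this way.

For \gr\ bases, this backward method was introduced by Kera, Ishihara, Kambe, Vaccon and Yokoyama \cite{KIKVY24}. They sample a \gr\ basis $G$ and multiply it by a left invertible polynomial matrix, which gives another system $F$ generating the same ideal. Kambe, Maeda and Vaccon \cite{KMV25} extended the construction to arbitrary sequences of elementary row operations. They proved that its outputs are Zariski dense, provided that a certain parameter space is irreducible. Later work cites this theorem in support of its training data \cite{HAT25}. For a different sampler, Kera, Pelleriti, Ishihara, Zimmer and Pokutta \cite[Theorem 4.5]{KPIZP25} showed that a generic matrix with more rows than there are variables preserves a zero-dimensional ideal. That result does not say which systems row operations can reach, and we know of no proof of the density theorem other than the original one.

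The proof in \cite{KMV25} looks for a dense set of parameters at which one of two square polynomial matrices $B_1$, $A_1$ is invertible. It finds one by making $\det(B_1A_1)$ an irreducible polynomial. This takes the irreducibility of a generic polynomial determinant, Hilbert's irreducibility theorem, generic flatness and the openness of flat morphisms. The Quillen--Suslin theorem and Suslin's stability theorem then turn invertibility into row operations.

In this paper, we observe that none of these tools is needed. The parameter space imposes the same degree bound on $B_1$ and on $B_1A_1$. If the part of $B_1$ of that degree is nonsingular, which is an open condition, then $A_1$ must be a \emph{constant} matrix, and Gaussian elimination over the base field finishes the proof. We keep three things from \cite[Section 4]{KMV25}: the plan of pushing a dense set forward from the parameter space, the aim of making $A_1$ invertible, and the use of a second block to write down points of that space.

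\section{Problems and main results}\label{sec:problems}

\subsection{The problem for datasets}

Let $R=K[x_1,\ldots,x_r]$ be a polynomial ring over a field $K$, let $G=(g_1,\ldots,g_n)^T\in R^n$, and fix $m\geq n$. A \emph{row operation} on a column of polynomials swaps two entries, multiplies an entry by an element of $K\setminus\{0\}$, or adds a polynomial multiple of one entry to another. We call the last kind a \emph{row addition}. The algorithm of \cite{KMV25} applies a random finite sequence of row operations to
\[ \widehat G:=(g_1,\ldots,g_n,0,\ldots,0)^T\in R^m. \]
Write $\mathbb{E}(m)$ for the group generated by the matrices of row operations. The set of generating systems and the set of possible outputs are
\[ \cF:=\{F\in R^m\mid \langle F\rangle=\langle G\rangle\},\qquad
   \cF_0:=\{U\widehat G\mid U\in\mathbb{E}(m)\}\subset\cF. \]
For this algorithm, \cite[Problem 2.1]{KMV25} becomes the following question.

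\begin{problem}\label{prob:density}
Is $\cF_0$ Zariski dense in $\cF$?
\end{problem}

The problem is introduced in \cite[Section 2.1]{KMV25} with $r=n$, since the datasets consist of \gr\ bases in shape position. The proofs there allow any $r$, and so do we.

\subsection{Main results}

For $B\in R^{n\times m}$ and $A\in R^{m\times n}$, let $B_1$ consist of the first $n$ columns of $B$, let $A_1$ consist of the first $n$ rows of $A$, and let $A_2$ consist of the other rows of $A$. For $D\geq0$, let $R_{\leq D}$ be the space of polynomials of total degree at most $D$, and put
\begin{align*}
\XD&:=\{(B,A)\in R_{\leq D}^{n\times m}\times R_{\leq D}^{m\times n}\mid BAG=G,\ B_1A_1\in R_{\leq D}^{n\times n}\},\\
\FD&:=\{AG\mid (B,A)\in\XD\}.
\end{align*}
The equation $BAG=G$ gives $\FD\subset\cF$, so these are the sets defined in \cite{KMV25}.

\begin{heuristic}[{\cite[Heuristic 2.2]{KMV25}}]\label{heu:irreducible}
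The algebraic set $\XD$ is irreducible.
\end{heuristic}

The next statement is the main theorem of \cite{KMV25}, namely their Theorem 2.3, without its assumptions that $K$ is Hilbertian and $2n\geq3$.

\begin{theorem}\label{thm:main}
Let $K$ be any field and let $m\geq2n$. If Heuristic \ref{heu:irreducible} holds for $D$ and $G$, then $\cF_0\cap\FD$ is dense in $\FD$ for the relative Zariski topology.
\end{theorem}

Our proof also exposes a defect in the hypothesis.

\begin{proposition}\label{prop:reducible}
If $m\geq2n$ and $D\geq1$, then $\XD$ is reducible for every $G$.
\end{proposition}

Thus Theorem \ref{thm:main}, however it is proved, applies only to $D=0$ and does not settle Problem \ref{prob:density}. The next theorem settles it for $r=n$ and $m\geq 2n\geq3$, with equality in place of density.

\begin{theorem}\label{thm:equality}
Let $K$ be any field. If $n\geq2$ and $m\geq n+r$, then $\cF_0=\cF$. In particular, if $r\leq n$ and $m\geq2n\geq3$, then $\cF_0\cap\FD=\FD$ for all $D$ and $G$.
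\end{theorem}

An unconditional statement does need some restriction on $r$.

\begin{proposition}\label{prop:example}
Let $K$ be a subfield of $\CC$ and let $(r,n,m)=(7,2,4)$. There is a $G$ such that, for every $D\geq2$, the set $\cF_0\cap\FD$ is not dense in $\FD$.
\end{proposition}

Section \ref{sec:density} contains the whole proof of Theorem \ref{thm:main}, followed by that of Proposition \ref{prop:reducible}. Section \ref{sec:unconditional} proves the two supplements, Theorem \ref{thm:equality} and Proposition \ref{prop:example}. It is not needed for Theorem \ref{thm:main}.

\begin{remark}
It is suggested in \cite[Remark 2.5]{KMV25} that a failure of density might explain the lower learning accuracy observed over finite fields. In the range of Theorem \ref{thm:equality} there is no such failure. The theorem concerns only which outputs are possible. It says nothing about their distribution, or about the more restricted sampler of \cite{KIKVY24}.
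\end{remark}

\section*{Notation and convention}

\begin{itemize}
\item The integers $r,n,m$ are positive. The column $G$ is arbitrary and need not be a \gr\ basis.
\item $E_n$ is the identity matrix of size $n$, and $O$ is a zero block, possibly empty, whose size is fixed by the context.
\item For a polynomial matrix $M$, the matrix $M^{(d)}$ consists of the homogeneous parts of degree $d$ of its entries.
\item Polynomial matrices of a given size and bounded degree form an affine space over $K$, with their coefficients as coordinates. Each of $\XD$ and $\FD$ lies in such a space and has the induced Zariski topology. We work with $K$-points. Remark \ref{rem:schemes} covers the other readings of the word ``irreducible''.
\item $\varphi:\XD\to\FD$ is the surjection $(B,A)\mapsto AG$. It is linear in the coordinates, hence continuous.
\end{itemize}

\section{Density of the outputs}\label{sec:density}

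We show that the set
\[ \Omega:=\{(B,A)\in\XD\mid \det(B_1^{(D)})\neq0\ \text{and}\ \det(A_1)\neq0\ \text{in $R$}\} \]
is mapped into $\cF_0$, and then that it is open and non-empty.

\subsection{The algebraic step}

\begin{lemma}\label{lem:degree}
If $(B,A)\in\Omega$, then $A_1\in\mathrm{GL}_n(K)$ and $AG\in\cF_0$.
\end{lemma}

\begin{proof}
Let $e$ be the largest integer with $A_1^{(e)}\neq O$. Since $B_1^{(D)}$ is invertible over the fraction field of $R$, we have
\[ (B_1A_1)^{(D+e)}=B_1^{(D)}A_1^{(e)}\neq O. \]
But $B_1A_1$ has degree at most $D$. Hence $e=0$ and $A_1\in\mathrm{GL}_n(K)$. Now
\[ AG=\begin{pmatrix}A_1&O\\O&E_{m-n}\end{pmatrix}\begin{pmatrix}E_n&O\\A_2&E_{m-n}\end{pmatrix}\widehat G. \]
The first factor lies in $\mathbb{E}(m)$ by Gaussian elimination over $K$. The second is a product of row additions, one for each entry of $A_2$.
\end{proof}

\subsection{The geometric step}

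\begin{proof}[Proof of Theorem \ref{thm:main}]
Each of the two conditions defining $\Omega$ says that some coefficient of a determinant is non-zero. These coefficients are polynomials in the coordinates of $(B,A)$, so $\Omega$ is open in $\XD$. As $m\geq2n$, we can form
\[ B=\bigl(x_1^DE_n\mid(1-x_1^D)E_n\mid O\bigr),\qquad A=(E_n\mid E_n\mid O)^T. \]
Here $BA=A_1=E_n$ and $B_1A_1=B_1^{(D)}=x_1^DE_n$, so $(B,A)\in\Omega$. A non-empty open subset of the irreducible space $\XD$ is dense. Since $\varphi$ is continuous and surjective, $\varphi(\Omega)$ is dense in $\FD$. By Lemma \ref{lem:degree}, it is contained in $\cF_0\cap\FD$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reducible}]
The set $\Omega':=\{(B,A)\in\XD\mid A_1^{(D)}\neq O\}$ is open, and it contains the pair
\[ B=(O_{n\times n}\mid E_n\mid O),\qquad A=(x_1^DE_n\mid E_n\mid O)^T. \]
Since $D\geq1$, Lemma \ref{lem:degree} shows that $\Omega'$ does not meet the non-empty open set $\Omega$.
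\end{proof}

\begin{remark}\label{rem:schemes}
Both results remain true if irreducibility refers to the scheme $\XD$, or to its points over an algebraic closure. Lemma \ref{lem:degree} holds over every extension of $K$, so for $D\geq1$ the sets $\Omega$ and $\Omega'$ define disjoint non-empty open subschemes. For $D=0$ no hypothesis is needed. If $F=AG$ and $G=BF$ with $A$ and $B$ constant, then the entries of $F$ and of $\widehat G$ span the same $K$-vector space. Gaussian elimination takes both columns to a fixed basis of that space followed by zeros, so $F\in\cF_0$.
\end{remark}

\section{The outputs without the heuristic}\label{sec:unconditional}

\subsection{Algebraic aspects: every system is an output}

We prove Theorem \ref{thm:equality} by exchanging generators one at a time. This is a standard method in the theory of stable range; see \cite[Chapter 11]{MR87}. The closest argument we know is the induction in \cite[Proposition 2.7(v)]{Guy20}, for modules over rings of stable rank one. To reach the bound $m\geq n+r$, we use that the last exchange takes place over a proper quotient of $R$, except in one degenerate case. The lemma below is due to Bass \cite{Bas64}, and we include its usual proof.

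\begin{lemma}\label{lem:bass}
Let $d\geq0$, let $S$ be a commutative Noetherian ring of Krull dimension at most $d$, and let $k\geq d+2$. If $\langle a_1,\ldots,a_k\rangle=S$, then row additions over $S$ take $(a_1,\ldots,a_k)^T$ to $(1,0,\ldots,0)^T$.
\end{lemma}

\begin{proof}
For $j=0,\ldots,d+1$ in turn, we arrange that every prime containing $a_1,\ldots,a_j$ has height at least $j$. For $j=0$ there is nothing to do. Suppose that this holds for some $j\leq d$, and let $P$ be the finite set of primes minimal over $\langle a_1,\ldots,a_j\rangle$. Choose $b\in\langle a_{j+2},\ldots,a_k\rangle$ with $\langle a_1,\ldots,a_{j+1},b\rangle=S$. The primes in $P$ are pairwise incomparable, so prime avoidance gives $c\in S$ lying in exactly those that do not contain $a_{j+1}$. A prime in $P$ that contains $a_{j+1}$ contains neither $b$ nor $c$. Hence $a_{j+1}+cb$ lies in no prime in $P$. Replace $a_{j+1}$ by this element, using row additions. Every prime containing $a_1,\ldots,a_{j+1}$ now strictly contains a prime in $P$, and so has height at least $j+1$.

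At the end, no prime contains $a_1,\ldots,a_{d+1}$, so these elements generate $S$. Add a combination of them to $a_k$ to make $a_k=1$. Use this entry to make $a_1=1$, and then clear the other entries.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equality}]
Let $I=\langle G\rangle$ and $F=(f_1,\ldots,f_m)^T\in\cF$. Row operations on $F$ or on $G$ change neither $I$ nor whether $F$ and $\widehat G$ lie in the same $\mathbb{E}(m)$-orbit. It suffices to reach $f_i=g_i$ for all $i\leq n$ by such operations, since row additions then clear $f_{n+1},\ldots,f_m$.

Let $1\leq j\leq n$, and suppose that $f_i=g_i$ for all $i<j$. Put
\[ L:=\langle g_i\mid i\neq j\rangle,\qquad J:=\{h\in R\mid hg_j\in L\}\supset L,\qquad S:=R/J. \]
Multiplication by $g_j$ induces an isomorphism of $R$-modules $S\cong I/L$. Since $f_1,\ldots,f_{j-1}\in L$, the classes of $f_j,\ldots,f_m$ correspond to $k=m-j+1$ elements generating the unit ideal of $S$.

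If $j<n$, then $k\geq r+2$ and $\dim S\leq r$. If $j=n$ and $L\neq0$, then $k\geq r+1$ and $\dim S\leq r-1$. In both cases Lemma \ref{lem:bass} applies. Lift its row additions to $R$ and apply them to $f_j,\ldots,f_m$. Afterwards $f_j\in g_j+L$, so row additions on $G$ replace $g_j$ by $f_j$. This completes step $j$.

In the remaining case, $j=n$ and $L=0$, we have $G=(0,\ldots,0,g_n)^T$ and $S\cong I$. As $m\geq r+2$, Lemma \ref{lem:bass} applies to the whole column $F$ and takes it to $(g_n,0,\ldots,0)^T$. One swap gives $\widehat G$.
\end{proof}

\subsection{Geometric aspects: an obstruction in many variables}

The example is built from a classical unimodular row that cannot be completed to an invertible matrix, namely $(x_1,x_2,x_3)$ on the quadric $\sum x_iy_i=1$; see \cite{Ray68}, and \cite{Swa62} for the topological method. Only in this subsection do we use the following standard facts.
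\begin{enumerate}
\item[(a)] An irreducible complex variety is connected in the Euclidean topology \cite[Chapter VII]{Sha94}.
\item[(b)] The image of a complex algebraic set under a polynomial map is constructible, and therefore has the same closure in the Zariski and Euclidean topologies \cite[I.8, I.10]{Mum99}.
\item[(c)] $\pi_4(\mathrm{U}(2))\cong\pi_4(S^3)\cong\mathbb{Z}/2$, whereas $\pi_4(\mathrm{U}(3))=0$ by Bott periodicity \cite{Bot59}. By the homotopy exact sequence, the bundle $\mathrm{U}(3)\to S^5$ given by the first column has no continuous section.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Name the variables $x_1,x_2,x_3,y_1,y_2,y_3,w$, and put
\[ G=\begin{pmatrix}w\\1-\sum_i x_iy_i\end{pmatrix},\qquad
A_*=\begin{pmatrix}x_1&x_2&x_3&0\\0&0&0&1\end{pmatrix}^T,\qquad
B_*=\begin{pmatrix}y_1&y_2&y_3&w\\0&0&0&1\end{pmatrix}. \]
Then $B_*A_*G=G$, so $A_*G\in\FD$ for $D\geq2$. We show that $A_*G$ is outside the Zariski closure of $\cF_0\cap\FD$. We may assume $K=\CC$: a complex polynomial that separates a $K$-point from a set of $K$-points gives one over $K$, on expanding its coefficients in a $K$-basis of $\CC$.

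The column $G$ vanishes on the sphere $\Sigma:=\{(x,\bar x,0)\in\CC^7\mid\|x\|=1\}\cong S^5$. For a column $F$ of polynomials, define the two-column matrix of functions
\[ \Delta F:=\Bigl(\frac{\partial F}{\partial w}\ \Big|\ -\sum_ix_i\frac{\partial F}{\partial x_i}\Bigr)\Big|_\Sigma. \]
We have $\Delta G=E_2$, so the Leibniz rule gives
\begin{equation}\label{eq:delta}
\Delta(MG)=M|_\Sigma
\end{equation}
for every polynomial matrix $M$ with two columns. For $(B,A)\in\XD$, it follows that $(BA)|_\Sigma=E_2$. Thus $A$ maps $\Sigma$ into the open set $V\subset\CC^{4\times2}$ of matrices of rank two. Since $\Sigma$ is compact, a uniformly small change in a map $\Sigma\to V$ preserves its homotopy class.

Let $Y\subset\XD$ be the set of pairs for which $A|_\Sigma:\Sigma\to V$ is null-homotopic. It is open and closed in the Euclidean topology. By (a), it is a union of irreducible components of $\XD$, hence an algebraic set. Moreover,
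\[ \cF_0\cap\FD\subset\varphi(Y). \]
Indeed, suppose that $AG=U\widehat G$ with $U\in\mathbb{E}(4)$. By \eqref{eq:delta}, the first two columns of $U$ extend $A|_\Sigma$ to a map $\CC^7\to V$, and $\CC^7$ is contractible.

Suppose that $A_*G$ is in the Zariski closure of $\varphi(Y)$. By (b), it is the Euclidean limit of a sequence in $\varphi(Y)$. Applying the linear map $\Delta$, we see that $A_*|_\Sigma$ is a uniform limit of null-homotopic maps, so it is null-homotopic. The orthogonal complements of its column spaces therefore form a trivial complex vector bundle on $S^5$. The fibre at $x$ is $x^\perp\subset\CC^3$. An orthonormal frame of this bundle completes $x$ continuously to a unitary matrix, which contradicts (c).
\end{proof}

\end{document}
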